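# The Price of Not Knowing the Network in Distributed Nonconvex Optimization: A Sharp Conservation Law for Nonadaptive Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed ADMM can be tuned without knowledge of the network when local costs are convex, whereas its nonconvex guarantees use the Laplacian spectrum. Yi *et al.* suggested that nonconvexity is the cause. We settle this question for algorithms with prescribed coefficients, allowing arbitrary memory, parameter schedules, message sizes, and exact local minimization. Let the local Hessians lie between $-\ell I$ and $I$, and let $r(\nu)$ be the worst-case convergence exponent on a given network when the global cost has Polyak–Łojasiewicz constant $\nu$. If such an algorithm ignores the network and never diverges exponentially, then $r(\nu)\sqrt{\nu+\ell}/\nu^2$ is integrable at zero. Hence, for every $\ell>0$, the known guarantee $r(\nu)\ge c\nu$ for all small $\nu$ on even one network forces divergence on another. Acceleration is lost even when $\nu$ is known. Conversely, for costs with Lipschitz Hessians, every nondecreasing profile that passes the integral test is attained, up to a network-dependent factor, as an asymptotic exponent by one algorithm on all connected networks.**

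***Index Terms*—ADMM, distributed optimization, fundamental limitations, linear convergence, network-independent parameters, Polyak–Łojasiewicz condition.**

## I. Introduction

Suppose that $n$ agents communicate over an undirected connected graph, and that agent $i$ privately holds a smooth, possibly nonconvex, cost $f_i$. Their common goal is

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Yi *et al.* [1] proved that a modified alternating direction method of multipliers (ADMM) solves (1) at a linear rate if $f$ satisfies the Polyak–Łojasiewicz (P–Ł) condition with constant $\nu$. Their parameters do not depend on $\nu$, and their convergence exponent is proportional to $\nu$ for small $\nu$. The parameters do depend on the Laplacian eigenvalues, as in earlier nonconvex work [2]. For strongly convex local costs, no such information is needed [3], [4]. Remark 7 of [1] suggests that the lack of convexity is responsible and leaves open whether the dependence can be removed.

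Existing complexity theory does not decide this question. The lower bounds for strongly convex costs [5] and P–Ł costs [6] hold even when the graph is known. Moreover, on a known graph with a strongly convex global cost, local nonconvexity costs at most a logarithmic factor [7]. The closest results in spirit concern centralized methods with prescribed coefficients [8], smooth averaging rules [9], and the instability of fixed-gain higher order consensus on large networks [10]. A different line of work adapts the parameters to the observed iterates [11]–[13]; Remark 3 explains how it relates to our results.

We study all algorithms whose coefficients are prescribed in advance and do not depend on the graph. The local Hessians are normalized to lie between $-\ell I$ and $I$. Our contributions are as follows.

1) We prove a conservation law resembling Bode's sensitivity integral (Theorem 1). If the algorithm does not diverge exponentially on any network, its exponent $r(\nu)$ on each network obeys
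$$\int_0^{\nu_0}[r(\nu)]_+\frac{\sqrt{\nu+\ell}}{\nu^2}\,d\nu\le\frac Cd .$$
Here $C,\nu_0$ are absolute constants and $d$ is the largest distance between two quarters of the agents. For any $\ell>0$, this rules out the guarantee of [1] on every network (Corollary 1).

2) We show that this integral is the only obstruction. For costs with Lipschitz Hessians, we construct a graph-independent algorithm that converges linearly under the P–Ł condition on every connected network (Theorem 2). This characterizes the attainable dependence of the asymptotic exponent on $\nu$ (Corollary 2).

3) We determine the cost of not knowing the graph for this class of algorithms. On rings, paths, and expanders with spectral gap $\lambda$, the optimal asymptotic number of rounds per digit of accuracy is $\sqrt{\nu+\ell}/(\nu\sqrt\lambda)$, up to logarithmic factors. The lower bound holds for strongly convex global costs, where a known graph allows $1/\sqrt{\nu\lambda}$ [7]. Thus local nonconvexity and ignorance of the graph are each almost free, but together they cost a factor $\sqrt{1+\ell/\nu}$.

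The lower bound combines the covering argument for anonymous networks [14], a slow spatial rotation in the manner of [15], and the classical logarithmic integral [16]. The algorithm combines Ingham's idea of multiplying kernels of many widths [17] with nested consensus [18] and inexact Newton steps [19].

Section II collects preliminaries. Section III proves the conservation law, and Section IV gives the matching algorithm. Section V presents an example, and Section VI concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $[a]_+=\max\{a,0\}$, and $\mathrm i=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $A^\dagger$ is the pseudoinverse. For $\boldsymbol x=\mathrm{col}(x_1,\dots,x_n)$, let $\bar x$ be the average, $\boldsymbol K\boldsymbol x=\boldsymbol x-\mathbf 1_n\otimes\bar x$, and $\tilde f(\boldsymbol x)=\sum_if_i(x_i)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

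## II. Preliminaries

### A. Graphs

*Assumption 1:* The weighted graph $\mathcal G$ is undirected and connected, has $n\ge2$ vertices, and has weighted degrees at most $1/2$.

The degree bound can be met locally, for example by lazy Metropolis weights. The Laplacian $L$ then has its spectrum in $[0,1]$. Let $\lambda$ be its smallest positive eigenvalue, and let $\boldsymbol L=L\otimes I_p$.

Let $d=d(\mathcal G)\ge1$ be the largest hop distance between two vertex sets that each contain at least $n/4$ vertices. For rings and paths with weights $1/4$, and for expanders, $d$ is of order $1/\sqrt\lambda$.

For even $N\ge64$, we build a larger graph $\mathcal G_N$ from $N$ copies of $\mathcal G$ arranged cyclically. Fix an edge $\{i_0,j_0\}$ of $\mathcal G$, lying on a cycle if $\mathcal G$ has one. In each copy, transfer the weight of this edge to a new edge from $i_0$ in that copy to $j_0$ in the next. If $\mathcal G$ is a tree, transfer only half of the weight.

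Then $\mathcal G_N$ satisfies Assumption 1. On vectors that agree across the copies, its Laplacian acts exactly as $L$ does. If $\mathcal G$ is a ring, so is $\mathcal G_N$.

### B. Cost Functions

Fix $\ell\in[0,1]$. The case $\ell=0$ is that of convex local costs.

*Assumption 2:* Each $f_i$ has a Lipschitz continuous Hessian, with an arbitrary Lipschitz constant, and $-\ell I\le\nabla^2f_i\le I$.

*Assumption 3:* The optimal set $\mathbb X^*$ of (1) is nonempty, and $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$ for all $x$, where $\nu\in(0,1]$.

These assumptions imply [20]

$$\mathrm{dist}(x,\mathbb X^*)\le\|\nabla f(x)\|/\nu. \tag{2}$$

Also, at any $x^*\in\mathbb X^*$, the nonzero eigenvalues of $\nabla^2f(x^*)$ are at least $\nu$. To see this, expand the P–Ł inequality to second order along an eigenvector.

### C. Trigonometric Polynomials

We use the Remez inequality [21, Theorem 5.1.2]: there is an absolute constant $C_0$ with the following property. If a real trigonometric polynomial $R$ of degree at most $m$ satisfies $|R|\le1$ on $[-\pi,\pi)$ outside a set of measure at most $\varepsilon\le\pi/2$, then $\max|R|\le e^{C_0m\varepsilon}$.

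In the next two lemmas, $R_k$ is a real trigonometric polynomial of degree at most $k+k_0$, with $k_0$ fixed, and

$$g(t)=\limsup_{k\to\infty}\frac1k\log|R_k(t)|.$$

*Lemma 1:* Suppose that $g\le\eta$ on $[-\pi,\pi)$ outside a set of measure at most $\varepsilon\le\pi/4$. Then $\limsup_k\frac1k\log\max|R_k|\le\eta+C_0\varepsilon$.

*Proof:* Take $\eta'>\eta$ and $\varepsilon'\in(\varepsilon,\pi/2]$. The sets $\{t:|R_k(t)|\le e^{\eta'k}\ \forall k\ge k_1\}$ increase with $k_1$, and their union contains $\{g\le\eta\}$. One of them therefore has a complement of measure at most $\varepsilon'$ in $[-\pi,\pi)$. Apply the Remez inequality and let $(\eta',\varepsilon')\to(\eta,\varepsilon)$. ■

*Lemma 2:* Suppose that $g\le\eta$ on $\mathbb R$ and $|R_k(t_0)|=1$ for all $k$. Then, for every $\delta>0$,

$$\int_{\mathbb R}\frac{\eta-g(t)}{(|t-t_0|+\delta)^2}\,dt\le\pi+\frac{\pi^2\eta}{2\delta}. \tag{3}$$

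*Proof:* The functions $e^{\pm\mathrm i(k+k_0)z}R_k(z)$ are bounded and analytic in the upper and lower half-planes, respectively. For nonreal $z$, the Poisson inequality gives

$$\log|R_k(z)|\le(k+k_0)|\mathrm{Im}\,z|+\frac1\pi\int_{\mathbb R}\frac{|\mathrm{Im}\,z|}{|t-z|^2}\log|R_k(t)|\,dt .$$

Average over the circle $|z-t_0|=\delta$. Since $\log|R_k|$ is subharmonic and vanishes at $t_0$,

$$0\le\frac{2\delta}{\pi}(k+k_0)+\int_{\mathbb R}\kappa(t)\log|R_k(t)|\,dt .$$

Here the averaged Poisson kernel $\kappa$ has integral one and satisfies

$$\kappa(t)\ge\frac{2\delta}{\pi^2(|t-t_0|+\delta)^2}.$$

By Lemma 1, the functions $\frac1k\log|R_k|$ are uniformly bounded above. Dividing by $k$ and applying the reverse Fatou lemma yields $\int\kappa\,(\eta-g)\le\eta+2\delta/\pi$. Since $\eta-g\ge0$, this proves (3). ■

## III. A Conservation Law for Graph-Independent Algorithms

### A. The Class of Algorithms

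*Definition 1:* In a *graph-independent algorithm*, each agent keeps a list of vectors in $\mathbb R^p$, initially containing the starting point $0$. Between communication rounds, agent $i$ may append finitely many vectors of the following kinds, where $y,y'$ are stored vectors:

1. a linear combination of stored vectors;
2. a gradient $\nabla f_i(y)$ or a Hessian–vector product $\nabla^2f_i(y)y'$;
3. an exact minimizer $\arg\min_x\{f_i(x)+\frac\gamma2\|x-y\|^2\}$, with $\gamma>\ell$.

In one round, agent $i$ appends $\sum_jL_{ij}y_j$ for any number of list positions. A designated list entry $x_{i,k}$ is its output after $k$ rounds. The sequence of operations and their scalar coefficients is prescribed in advance and is the same for all agents and all graphs.

The program may depend on $\ell$, on $p$, and on a target value of $\nu$. Definition 1 includes both algorithms of [1], EXTRA, and gradient tracking, with any graph-independent parameters. It also includes their variants with momentum, parameter schedules, inner loops, and scheduled restarts.

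*Definition 2:* The *exponent* of an algorithm on a problem is

$$\liminf_{k\to\infty}\ -\frac1k\log\max_{i\in[n]}\|\nabla f(x_{i,k})\| .$$

Let $r_{\mathcal G}(\nu)$ be its infimum over all problems on $\mathcal G$ that satisfy Assumptions 2 and 3. Let $\bar r_{\mathcal G}(\nu)\ge r_{\mathcal G}(\nu)$ be its infimum over those with $p=2$, quadratic local costs, and $\nabla^2f\ge\nu I$. The algorithm is *stable on $\mathcal G$* if $\bar r_{\mathcal G}(1/3)\ge0$.

Both functions are nondecreasing in $\nu$. Stability is a weak requirement: it only excludes exponential divergence on planar quadratic problems whose global condition number is at most three.

### B. Limits on the Convergence Rate

Let $u(\theta)=(\cos\theta,\sin\theta)^\top$ and $\Pi(\theta)=u(\theta)u(\theta)^\top$. For a unit vector $b$ and angles $\theta_1,\dots,\theta_n$, consider

$$f_i(x)=\frac12x^\top\big(I-(1+\ell)\Pi(\theta_i)\big)x-b^\top x. \tag{4}$$

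Each local Hessian has eigenvalues $1$ and $-\ell$. By the double-angle formulas, the smallest eigenvalue of $\nabla^2f$ is

$$h=\frac{1-\ell}2-\frac{1+\ell}2|D|,\qquad D=\frac1n\sum_{i=1}^ne^{2\mathrm i\theta_i}. \tag{5}$$

The first lemma shows that only communication increases the complexity of the iterates as functions of the angles.

*Lemma 3:* Let $\theta_i=\theta_i^0+t\psi_i$, where the $\psi_i$ are integers that differ by at most one across each edge. On (4), each coordinate of $x_{i,k}$ is a trigonometric polynomial in $t$ of degree at most $k+2\max_j|\psi_j|$.

*Proof:* We claim that each vector stored by agent $i$ after $k$ rounds is a linear combination, with coefficients independent of the angles, of vectors

$$\Pi(\theta_{i_1})\cdots\Pi(\theta_{i_m})b,\qquad \mathrm{dist}(i,i_1)+\sum_{a=1}^{m-1}\mathrm{dist}(i_a,i_{a+1})\le k,$$

where $m=0$ gives $b$ itself.

On (4), a local operation of the second or third kind sends a stored vector $y$ to a fixed linear combination of $y$, $\Pi(\theta_i)y$, $b$, and $\Pi(\theta_i)b$. This does not increase the sum of distances. A communication round increases it by at most one. The claim follows by induction.

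For $m\ge1$, the displayed vector equals

$$u(\theta_{i_1})\Big(\prod_{a=1}^{m-1}\cos(\theta_{i_a}-\theta_{i_{a+1}})\Big)u(\theta_{i_m})^\top b .$$

The product of cosines has degree at most $k$ in $t$, and each outer factor has degree at most $\max_j|\psi_j|$. ■

Stability was required only for strongly convex global costs. The next lemma shows that on a large network it also restricts the algorithm's behavior on problems that are unbounded below.

*Lemma 4:* Let $\ell\le1/160$, and suppose that the algorithm is stable on $\mathcal G_N$. Then, for every problem (4) on $\mathcal G$, whatever the sign of $h$,

$$\limsup_{k\to\infty}\frac1k\log\|x_{i,k}\|\le\eta_N:=\frac{16\pi C_0}{N}. \tag{6}$$

*Proof:* Label the copies in $\mathcal G_N$, in cyclic order, by

$$\chi=0,1,\dots,\tfrac N2-1,\ \tfrac N2-1,\dots,1,0 .$$

Give agent $i$ in a copy with label $\chi$ the angle $\theta_i+s\chi$. The average in (5) then factorizes, so

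$$|D|\le\Big|\frac2N\sum_{\chi=0}^{N/2-1}e^{2\mathrm is\chi}\Big|\le\frac{2}{N|\sin s|}.$$

If $|\sin s|\ge8/N$, then $|D|\le1/4$ and $h\ge(3-5\ell)/8\ge1/3$. For such $s$, stability implies that the iterates grow subexponentially. The remaining values of $s\in[-\pi,\pi)$ have measure $4\arcsin(8/N)\le16\pi/N\le\pi/4$.

By Lemmas 3 and 1, the growth exponent is at most $\eta_N$ for every $s$, including $s=0$. At $s=0$, all copies hold the same costs and reproduce the run on $\mathcal G$. ■

Our first main result follows. Put $\nu_0=1/320$.

*Theorem 1:* Let $\mathcal G$ satisfy Assumption 1, let $\ell\in[0,1]$, and consider any graph-independent algorithm.

(a) If it is stable on $\mathcal G_N$ for one even $N\ge64$, then

$$\bar r_{\mathcal G}(\nu)\le C\Big(\frac{\nu}{d\sqrt{\nu+\ell}}+\frac1N\Big)\qquad\forall\nu\in(0,\nu_0]. \tag{7}$$

(b) If it is stable on $\mathcal G_N$ for infinitely many $N$, then

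$$\int_0^{\nu_0}[\bar r_{\mathcal G}(\nu)]_+\frac{\sqrt{\nu+\ell}}{\nu^2}\,d\nu\le\frac Cd. \tag{8}$$

*Proof:* We may assume $\ell\le1/160$. Otherwise, use the subclass with $\ell=1/160$, which changes $\sqrt{\nu+\ell}$ by a factor of at most $\sqrt{160}$.

**(i)** We first construct a family of problems that crosses the boundary of convexity.

Let $S,S'$ be vertex sets at distance $d$, each with at least $n/4$ vertices. Put $\psi_i=\min\{\mathrm{dist}(i,S),d\}$ and $\theta_i=t\psi_i$. Write $\psi_{ij}=\psi_i-\psi_j$, and let $\langle\cdot\rangle$ denote the average over all ordered pairs $(i,j)$. Then

$$d^2/8\le\langle\psi_{ij}^2\rangle\le d^2/2,\qquad |D(t)|^2=\langle\cos(2t\psi_{ij})\rangle .$$

For $0\le t\le1/(2d)$, all angles $2\theta_i$ lie in $[0,1]$, so $\cos(1/2)\le|D|\le1$. Differentiating (5) gives

$$h'(t)=\frac{1+\ell}{2|D|}\big\langle\psi_{ij}\sin(2t\psi_{ij})\big\rangle .$$

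Since $z\sin1\le\sin z\le z$ on $[0,1]$ and $h(0)=-\ell$, we obtain

$$\frac{d^2t}{10}\le h'(t)\le d^2t,\qquad \frac{d^2t^2}{20}\le h(t)+\ell\le d^2t^2 . \tag{9}$$

Thus $h$ increases on this interval, vanishes at a unique point $t_0$, and takes every value in $[0,1/160]$. Integrating (9) from $t_0$ gives

$$t-t_0\le\frac{20h(t)}{d^2t}\qquad\text{for }t_0<t\le\frac1{2d}. \tag{10}$$

**(ii)** We next apply Lemma 2.

Let $\bar H(t)$ be the global Hessian, and choose $b$ in (4) to be a unit null vector of $\bar H(t_0)$. Define

$$R_k(t)=b^\top\nabla f(x_{1,k})=b^\top\bar H(t)x_{1,k}(t)-1 .$$

By Lemma 3, this is a trigonometric polynomial of degree at most $k+4d$, and $R_k(t_0)=-1$. By Lemma 4, its growth exponent satisfies $g\le\eta_N$ on all of $\mathbb R$. Hence (3) holds with $\eta=\eta_N$. Moreover, $|R_k|\le\|\nabla f(x_{1,k})\|$, so

$$-g(t)\ge\bar r_{\mathcal G}(h(t))\qquad\text{whenever }h(t)>0. \tag{11}$$

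**(iii)** We prove (a), assuming without loss of generality that $\bar r_{\mathcal G}(\nu)>0$.

Choose $t_1,t_2\le1/(2d)$ with $h(t_1)=\nu$ and $h(t_2)=2\nu$, and set $\delta=t_2-t_0$. By (9) and (10),

$$\delta\le\frac{40\nu}{d^2t_2}\le\frac{40\nu}{d\sqrt{\nu+\ell}},\qquad t_2-t_1\ge\frac{\nu}{d^2t_2}\ge\frac\delta{40}.$$

Restrict the integral in (3) to $[t_1,t_2]$ and use (11). This gives

$$\frac{\bar r_{\mathcal G}(\nu)}{160\,\delta}\le\pi+\frac{\pi^2\eta_N}{2\delta},$$

which is (7).

**(iv)** We prove (b).

The polynomials $R_k$ do not depend on $N$, so now $g\le0$ everywhere. Apply (3) with $\eta=0$ and let $\delta\downarrow0$. By monotone convergence and (11),

$$\int_{t_0}^{1/(2d)}\frac{[\bar r_{\mathcal G}(h(t))]_+}{(t-t_0)^2}\,dt\le\pi .$$

Substitute $\nu=h(t)$. By (9) and (10),

$$\frac1{(t-t_0)^2h'(t)}\ge\frac{d^2t}{400\nu^2}\ge\frac{d\sqrt{\nu+\ell}}{400\nu^2},$$

and (8) follows. ■

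*Corollary 1:* Let $\ell>0$. Suppose that, on some graph $\mathcal G$, one graph-independent algorithm satisfies $r_{\mathcal G}(\nu)\ge c_{\mathcal G}\nu$ for some $c_{\mathcal G}>0$ and all small $\nu$. Then, for every sufficiently large even $N$, it diverges exponentially along a subsequence on $\mathcal G_N$, for some planar quadratic problem with $\nabla^2f\ge I/3$.

*Proof:* Otherwise (8) would hold, but $\int_0d\nu/\nu=\infty$. ■

*Remark 1:* Theorems 2 and 4 of [1] give exactly a guarantee of the form $r_{\mathcal G}(\nu)\ge c_{\mathcal G}\nu$. No algorithm in Definition 1 can keep this guarantee and remain stable on all networks, however slight the nonconvexity. For $\ell=0$, the same guarantee passes the integral test. In this precise sense, the suggestion in [1, Remark 7] is correct.

*Remark 2:* Part (a) involves only two networks and applies even if the algorithm is designed for a known $\nu$. For example, take $\ell=1$ and $\nu$ small. An algorithm with the accelerated exponent $c\sqrt\nu/d$ on $\mathcal G$ is unstable on $\mathcal G_N$ as soon as $N\ge Cd/\sqrt\nu$.

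*Remark 3:* Theorem 1 also constrains continuously adapted gains. Suppose that the coefficients of the linear combinations are continuous functions of the agent's stored vectors, and replace $b$ in (4) by $\varepsilon b$. By induction over the operations, $x_{i,k}/\varepsilon$ converges as $\varepsilon\to0$ to the output of the algorithm whose coefficients are frozen at their values at zero. Any bound $\|\nabla f(x_{i,k})\|\le M\varepsilon e^{-rk}$, with $M$ independent of small $\varepsilon$, passes to this limit. Thus (7) and (8) hold for such methods when exponents and stability are understood in this uniform sense.

Scale-invariant tests such as line searches are not covered. Neither are methods that estimate the graph using identifiers or private randomness.

## IV. A Graph-Independent Algorithm With Linear Convergence

By Lemma 4, a stable algorithm must not amplify negative curvature exponentially. We therefore use steps that reduce the residual of the optimality conditions. Each step is designed for a guess of $(\lambda,\nu)$. Near a solution, a correct guess gives exponential progress, while an incorrect guess loses only a polynomial factor. The algorithm can thus cycle through all guesses without testing them.

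### A. The Algorithm

For $m\ge2$, define polynomials of degree $m-1$ by

$$F_m(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad Q_m=1-F_m .$$

Then $F_m(0)=1$, and $0\le F_m(t)\le\min\{1,1/(m^2t)\}$ on $(0,1]$. For $q\ge1$, put $\nu_q=2^{-q}$ and $a_q=\nu_q+\ell$.

*Lemma 5:* For all $m\ge2$, we have $Q_m(t)\ge ct$ on $[0,1]$. For each $q\ge1$, there is an explicit polynomial $P_q$ of degree $D_q\le C\sqrt{a_q}/\nu_q$ such that $P_q(0)=1$ and, on $[-a_q,4]$,

$$0\le P_q\le1,\qquad P_q(t)\le\tfrac14\ \text{ if }|t|\ge\nu_q/28 .$$

*Proof:* See Appendix A. ■

For a guess $(j,q)$ with $j,q\ge1$, let $\boldsymbol Q=Q_{2^j}(\boldsymbol L)$ and $\beta=\sqrt{a_q}$. For a primal–dual pair $(\boldsymbol x,\boldsymbol v)$ with $\sum_iv_i=0$, define

$$\boldsymbol z=\begin{bmatrix}\nabla\tilde f(\boldsymbol x)+\boldsymbol v+\boldsymbol Q^2\boldsymbol x\\ \beta\boldsymbol Q\boldsymbol x\end{bmatrix},\qquad J(\boldsymbol x)=\begin{bmatrix}\nabla^2\tilde f(\boldsymbol x)+\boldsymbol Q^2&\beta\boldsymbol Q\\ \beta\boldsymbol Q&0\end{bmatrix}.$$

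Given an integer $\mu\ge1$, let $U(t)=(1-P_q(t)^\mu)/t$, which is a polynomial. The *correction step* is

$$\begin{bmatrix}\delta\boldsymbol x\\ \delta\boldsymbol y\end{bmatrix}=-U(J(\boldsymbol x))\boldsymbol z,\qquad \boldsymbol x^+=\boldsymbol x+\delta\boldsymbol x,\qquad \boldsymbol v^+=\boldsymbol v+\beta\boldsymbol Q\,\delta\boldsymbol y. \tag{12}$$

It preserves $\sum_iv_i=0$ and uses only operations from Definition 1. A product with $\boldsymbol Q$ takes fewer than $2^j$ rounds, so (12) takes at most $\mu c_{jq}$ rounds, where $c_{jq}=3\cdot2^jD_q$.

---

**Algorithm 1:** Graph-Independent Primal–Dual Algorithm.

1. **Input:** $\ell$ and weights $w_{jq}>0$ with $\sum_{j,q\ge1}w_{jq}\le1$. Let $\boldsymbol W=I-\boldsymbol L$. The initial output is $0$.
2. **for** epochs $E=1,2,\dots$ **do**
3. &emsp;Set $m=4^E$ and $\boldsymbol x=0$.
4. &emsp;Repeat $m$ times: $\boldsymbol x\leftarrow\boldsymbol W^m(\boldsymbol x-\nabla\tilde f(\boldsymbol x))$.
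5. &emsp;Set $\boldsymbol v=(\boldsymbol W^m-I)\nabla\tilde f(\boldsymbol x)$.
6. &emsp;**for** sweeps $s=E,\dots,4E$ **do**
7. &emsp;&emsp;For each $(j,q)\in[E]^2$ in turn, apply (12) with $\mu=\lfloor w_{jq}2^s/c_{jq}\rfloor$, skipping it if $\mu=0$.
8. &emsp;**end for**
9. &emsp;Output $\boldsymbol x$ until the next epoch ends.
10. **end for**

---

### B. Convergence Analysis

Call the guess $(j,q)$ *correct* if

$$j=\lceil\log_2(2/\sqrt\lambda)\rceil,\qquad q=\lfloor\log_2(1/\nu)\rfloor+1. \tag{13}$$

*Lemma 6:* Under Assumptions 1–3, the spectrum of $J(\boldsymbol x)$ lies in $[-a_q,4]$ for every guess and every $\boldsymbol x$. For the correct guess and any $x^*\in\mathbb X^*$, the nonzero eigenvalues of $J(\mathbf 1_n\otimes x^*)$ have modulus at least $\nu_q/28$.

*Proof:* See Appendix B. ■

*Theorem 2:* For every graph satisfying Assumption 1 and every $\nu\in(0,1]$, Algorithm 1 satisfies

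$$r_{\mathcal G}(\nu)\ge c\,w_{jq}\frac{\nu\sqrt\lambda}{\sqrt{\nu+\ell}}, \tag{14}$$

where $(j,q)$ is given by (13).

*Proof:* Fix a problem satisfying Assumptions 2 and 3. Consider a sufficiently late epoch $E$, and put $T=16^E$. Constants $c_*,C_*>0$ may depend on the problem and the graph, but not on $E$. Define

$$\Delta=\|\nabla\tilde f(\boldsymbol x)+\boldsymbol v\|+\|\boldsymbol K\boldsymbol x\| .$$

Since $\sum_iv_i=0$, smoothness gives $\|\nabla f(\bar x)\|\le\Delta$ and $\|\nabla f(x_i)\|\le2\Delta$.

**(i)** We first bound $\Delta$ after line 5.

In line 4, the average takes a unit gradient step with an error of norm at most $\|\boldsymbol K\boldsymbol x\|$. Smoothness and the P–Ł condition yield

$$f(\bar x^+)-f^*\le(1-\nu)(f(\bar x)-f^*)+\tfrac12\|\boldsymbol K\boldsymbol x\|^2,$$

and the consensus step yields

$$\|\boldsymbol K\boldsymbol x^+\|\le(1-\lambda)^m\big(\|\boldsymbol K\boldsymbol x\|+\|\nabla\tilde f(\boldsymbol x)\|\big).$$

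As long as $\|\boldsymbol K\boldsymbol x\|\le1$, the first inequality keeps $f(\bar x)-f^*$ bounded. Each step then moves $\bar x$ by at most $C_*$, so $\|\nabla\tilde f(\boldsymbol x)\|\le C_*m$. The second inequality gives $\|\boldsymbol K\boldsymbol x^+\|\le C_*m(1-\lambda)^m\le1$. By induction, these bounds hold for all $m$ steps.

At the end, $f(\bar x)-f^*\le C_*(1-\nu)^m+C_*m^2(1-\lambda)^{2m}$. After line 5 we therefore have

$$\Delta\le\sqrt n\,\|\nabla f(\bar x)\|+2\|\boldsymbol K\boldsymbol x\|+(1-\lambda)^m\|\nabla\tilde f(\boldsymbol x)\|\le e^{-c_*4^E}. \tag{15}$$

**(ii)** We next analyze a correction step with an arbitrary guess.

By Lemma 5, $\|\boldsymbol Q\boldsymbol x\|\ge c\lambda\|\boldsymbol K\boldsymbol x\|$. Also $\beta\ge2^{-E/2}$. Hence

$$\|\boldsymbol z\|\le3\Delta,\qquad\Delta\le C_*T\|\boldsymbol z\|. \tag{16}$$

The polynomial $P=P_q^\mu$ has degree at most $T$ and is bounded by one on $[-a_q,4]$. Markov's inequality gives $|P'|\le T^2$ there, and hence $|U|\le T^2$. Since the Hessians are Lipschitz, Taylor expansion of (12) gives

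$$\|\boldsymbol z^+-P(J(\boldsymbol x))\boldsymbol z\|\le C_*T^4\|\boldsymbol z\|^2. \tag{17}$$

The matrix $J(\boldsymbol x)$ is symmetric, so $\|P(J(\boldsymbol x))\|\le1$ by Lemma 6. Consequently,

$$\Delta^+\le T^6(\Delta+\Delta^2). \tag{18}$$

**(iii)** Now suppose that the guess is correct.

Let $x^*$ be a minimizer nearest to $\bar x$. Put $\boldsymbol x^*=\mathbf 1_n\otimes x^*$, $\boldsymbol v^*=-\nabla\tilde f(\boldsymbol x^*)$, and $J^*=J(\boldsymbol x^*)$. By (2), $\|\boldsymbol x-\boldsymbol x^*\|\le C_*\Delta$.

The blocks of $\boldsymbol v-\boldsymbol v^*$ sum to zero, so this vector lies in the range of $\boldsymbol Q$. Taylor expansion shows that $\boldsymbol z$ is within $C_*\Delta^2$ of

$$J^*\,\mathrm{col}\big(\boldsymbol x-\boldsymbol x^*,\ (\beta\boldsymbol Q)^\dagger(\boldsymbol v-\boldsymbol v^*)\big).$$

On the range of $J^*$, the matrix $P(J^*)$ has norm at most $4^{-\mu}$, by Lemmas 5 and 6.

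For symmetric matrices $A_1,A_2$ with spectra in $[-a_q,4]$, expansion in their eigenbases gives the Frobenius-norm bound $\|P(A_1)-P(A_2)\|_F\le T^2\|A_1-A_2\|_F$. Therefore

$$\|P(J(\boldsymbol x))\boldsymbol z\|\le4^{-\mu}\|\boldsymbol z\|+C_*T^2\Delta^2 .$$

Put $\sigma=w_{jq}/c_{jq}$, so that $4^{-\mu}\le4e^{-\sigma2^s}$. Together with (16) and (17), this gives

$$\Delta^+\le T^6\big(e^{-\sigma2^s}\Delta+\Delta^2\big). \tag{19}$$

**(iv)** We combine the steps.

Let $A=(2T^6)^{E^2}$ and $\varepsilon_s=A^{-3}e^{-\sigma2^{s-1}}$. Note that $\log A=\mathcal O(E^3)$. We claim that $\Delta\le\varepsilon_s$ at the start of sweep $s$. For $s=E$, this follows from (15).

Assume the claim for $s$. By (18), each of the at most $E^2$ steps in the sweep multiplies $\Delta$ by at most $2T^6$, and $\Delta\le A\varepsilon_s\le1$ throughout. For large $E$, one of these steps uses the correct guess and obeys (19). At the end of the sweep,

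$$\Delta\le\frac A2\big(e^{-\sigma2^s}\varepsilon_s+A\varepsilon_s^2\big)=\frac{\varepsilon_{s+1}}2\big(Ae^{-\sigma2^{s-1}}+A^{-1}\big)\le\varepsilon_{s+1}.$$

The last inequality holds because $s\ge E$ and $E$ is large.

The epoch thus ends with $\Delta\le e^{-\sigma T}$. It uses at most $4T$ rounds, so its output is replaced by round $70T$. The exponent is therefore at least $\sigma/70$. Finally, (13) and Lemma 5 give $c_{jq}\le C\sqrt{\nu+\ell}/(\nu\sqrt\lambda)$, which proves (14). ■

The two theorems combine into an exact criterion.

*Corollary 2:* Let $\ell\in[0,1]$, and let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing. The following statements are equivalent.

1. There is a graph-independent algorithm such that, for every graph satisfying Assumption 1, some $c_{\mathcal G}>0$ satisfies $r_{\mathcal G}(\nu)\ge c_{\mathcal G}\varphi(\nu)$ for all $\nu\in(0,1]$.
2. $\displaystyle\int_0^1\varphi(\nu)\frac{\sqrt{\nu+\ell}}{\nu^2}\,d\nu<\infty$.

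*Proof:* An algorithm as in the first statement is stable on every graph, so Theorem 1(b) gives the second statement.

Conversely, let $b_q=\varphi(2\nu_q)\sqrt{a_q}/\nu_q$. For $q\ge2$, the integral over $[2\nu_q,4\nu_q]$ is at least $b_q/4$. Hence $\sum_qb_q<\infty$. Apply Theorem 2 with $w_{jq}$ proportional to $b_q/j^2$, noting that $\nu_q<\nu\le2\nu_q$ for the correct guess. ■

*Remark 4:* For every $\ell>0$, the profile $\nu/\log^2(e/\nu)$ is attainable and $\nu/\log(e/\nu)$ is not. For convex local costs, even $\sqrt\nu/\log^2(e/\nu)$ is attainable. With $w_{jq}=1/(4j^2q^2)$, the bound (14) matches (7), with $N\to\infty$, up to logarithmic factors whenever $d$ is of order $1/\sqrt\lambda$. This proves the third contribution stated in Section I.

*Remark 5:* Theorem 1 uses only quadratic costs, so it applies to the full problem class of [1]. Theorem 2 additionally needs Lipschitz Hessians. It bounds the asymptotic exponent, and the initial transient depends on the problem. Algorithm 1 uses the curvature bounds $1$ and $\ell$, where $\ell=1$ is always admissible. It does not use $n$, $\lambda$, $\nu$, or the Lipschitz constant of the Hessians.

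## V. Example

For constant parameters, the effect of a slow rotation can be computed exactly. Take a ring with $n\ge3$ agents and weights $1/4$, so that $\lambda=\sin^2(\pi/n)$. Use (4) without its linear term, with $\theta_i=2\pi i/n$ and $0<\ell<1$. The global cost is $(1-\ell)\|x\|^2/4$, which has condition number one.

The subspace $x_i=\xi u(\theta_i)$, $v_i=\omega u(\theta_i)$ is invariant under the modified ADMM of [1] with parameters $\alpha,\beta>0$ and $\gamma>1$. On this subspace the iteration is

$$(\gamma-\ell)\xi^+=(\gamma-\alpha\lambda)\xi-\beta\omega,\qquad\omega^+=\omega+\frac{\beta\lambda}{\gamma}\xi^+ .$$

Its determinant is $(\gamma-\alpha\lambda)/(\gamma-\ell)$, which exceeds one whenever $\alpha\sin^2(\pi/n)<\ell$. Every fixed choice of parameters therefore has an unstable mode on all sufficiently long rings. Theorem 1 shows that memory and parameter schedules can remove such instabilities only at the price (8).

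## VI. Conclusion

For algorithms with prescribed coefficients, local nonconvexity is what makes knowledge of the network valuable. Linear convergence under the P–Ł condition remains possible without that knowledge for costs with Lipschitz Hessians. The attainable dependence on the P–Ł constant is characterized by one integral, which excludes the guarantee of tuned ADMM. It remains open to extend Theorem 2 to costs that only have Lipschitz gradients and to determine the exact logarithmic dependence on $\lambda$.

## Appendix

### A. Proof of Lemma 5

Expanding $|m^{-1}\sum_{a=1}^me^{2\mathrm ia\theta}|^2$ gives the identity

$$Q_m(\sin^2\theta)=\frac2{m^2}\sum_{a,a'=1}^m\sin^2((a-a')\theta), \tag{20}$$

which extends to complex $\theta$. The average of $(a-a')^2$ is $(m^2-1)/6$. We claim that

$$c\min\{1,m^2|t|\}\le|Q_m(t)|\le27\qquad\text{on }[-4/m^2,1]. \tag{21}$$

For $2/m^2\le t\le1$, we have $1/2\le Q_m(t)\le1$.

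For $0\le t=\sin^2\theta<2/m^2$, with $\theta\in[0,\pi/2]$, we have $m\theta\le\pi/\sqrt2<\pi$. Each sine squared in (20) is then at least $c(a-a')^2t$, and $Q_m(t)\le1$.

For $t=-\sinh^2\theta\ge-4/m^2$, with $\theta\ge0$, we have $m\theta\le2$. Each sine squared in (20) becomes $-\sinh^2((a-a')\theta)$, whose modulus lies between $(a-a')^2|t|$ and $\sinh^22<27/2$.

This proves (21) and the first assertion of the lemma.

Now let $m=\lfloor4/\sqrt{a_q}\rfloor$ and $S(t)=Q_m(t/4)/27$. By (21), on $[-a_q,4]$ we have $|S|\le1$. Moreover, for an absolute constant $c_1\in(0,1]$, we have $|S(t)|\ge c_1\nu_q/a_q$ whenever $|t|\ge\nu_q/28$. Take

$$P_q=F_{m'}(S^2),\qquad m'=\lceil2a_q/(c_1\nu_q)\rceil .$$

The bounds on $F_{m'}$ give the required properties, and $D_q\le2mm'\le C\sqrt{a_q}/\nu_q$. ■

### B. Proof of Lemma 6

Write $a=a_q\le3/2$ and $H=\nabla^2\tilde f(\boldsymbol x)$. Then

$$J=\begin{bmatrix}H&0\\0&-aI\end{bmatrix}+\begin{bmatrix}\boldsymbol Q\\ \beta I\end{bmatrix}\begin{bmatrix}\boldsymbol Q&\beta I\end{bmatrix},$$

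so $-aI\le J\le(2+a)I\le4I$.

Let the guess be correct, and let $\boldsymbol x=\mathbf 1_n\otimes x^*$. Use subscripts $0$ and $1$ for the consensus subspace and its orthogonal complement. The matrix $\boldsymbol Q$ vanishes on the former and lies between $\frac34I$ and $I$ on the latter. Hence $\|(\beta\boldsymbol Q)^\dagger\|\le2/\sqrt a$.

The block $H_{00}$ is orthogonally equivalent to $\nabla^2f(x^*)$, so its nonzero eigenvalues are at least $\nu_q$. Let $B=H_{10}$. From $0\le H+\ell I\le2I$ we get $(H+\ell I)^2\le2(H+\ell I)$, and hence $B^\top B\le2(H_{00}+\ell I)$. It follows that

$$\|BH_{00}^\dagger\|\le\frac{\sqrt{2a}}{\nu_q},\qquad\|BH_{00}^\dagger B^\top\|\le\frac{2a}{\nu_q}.$$

Let $\mathrm{col}(g,g')$ be a unit vector in the range of $J$. A preimage $\mathrm{col}(\xi_0+\xi_1,y)$ is given by

$$\xi_1=(\beta\boldsymbol Q)^\dagger g',\qquad\xi_0=H_{00}^\dagger(g_0-B^\top\xi_1),$$

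$$y=(\beta\boldsymbol Q)^\dagger\big(g_1-B\xi_0-(H_{11}+\boldsymbol Q^2)\xi_1\big).$$

Here $g'$ lies in the range of $\boldsymbol Q$ and $g_0-B^\top\xi_1$ lies in the range of $H_{00}$, because $\mathrm{col}(g,g')$ lies in the range of $J$. Using $\nu_q\le\min\{a,\sqrt a\}$, we obtain in turn

$$\|\xi_1\|\le\frac2{\sqrt a},\qquad\|\xi_0\|\le\frac4{\nu_q},\qquad\|B\xi_0\|\le\frac{6\sqrt a}{\nu_q},\qquad\|y\|\le\frac{22}{\nu_q}.$$

Every unit vector in the range of $J$ thus has a preimage of norm at most $28/\nu_q$. Since $J$ is symmetric, its nonzero eigenvalues have modulus at least $\nu_q/28$. ■
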